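\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Saturation of patch-based operator networks for homogenized-to-fine-scale maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Leung and Schaeffer \cite{ZLS} use the operator network BelNet to predict the fine-scale solution of an elliptic equation at a point from samples of a coarse solution on a surrounding patch. We ask how much a larger patch can help, and we answer the question for media of period $\ep$ in dimension $d\ge2$. Each medium has a \emph{locality order} $p\in\{2,4,6,\dots,\infty\}$. On the torus, if $p<\infty$, the best worst-case error from any open patch that is not dense is of exact order $\ep^p$. BelNet reaches this order with $\binom{p-1+d}{d}$ generic sensors, and no method reaches it with fewer generic sensors. For bounded measurable conductivities $\kappa$ in the plane, we prove that $p=\infty$ if and only if $\det\kappa$ is constant. Thus every nonconstant scalar planar medium has an error floor. Generically $p=2$, but every even order occurs. On a cube with Dirichlet conditions, we determine exactly when the floor rises to $\ep$, the order of the uncorrected error. This happens for both test media in \cite{ZLS} that have a single fast scale.
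\end{abstract}

\section{Introduction}

Operator networks approximate maps between function spaces from finitely many values of the input \cite{CC,Lu}. In BelNet \cite{Bel,ZLS}, the sensors at which these values are taken may change from one input to the next. The main application in \cite{ZLS} lets them follow the evaluation point. Given a coarse solution $u_0$ of
\[
-\nabla\cdot\big(\kappa(x/\ep)\nabla u_\ep\big)=f,
\]
the network reads $u_0$ on a patch around $x$ and predicts $u_\ep(x)$.

This use of patches comes from \cite{ZMLLS}, where it is motivated by the first-order corrector formula $u_\ep\approx u_0+\ep\chi(x/\ep)\cdot\nabla u_0$. The errors reported there decrease as the patch grows. In one experiment of \cite{ZLS} they level off, and the authors suggest a saturation. Their approximation theorem does not decide the matter, since its proof reconstructs the input on a net of the whole domain. We therefore ask: \emph{to what order in $\ep$ is the coarse-to-fine map local, and are there media for which it is local to every order?}

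The classical theory gives expansions of $u_\ep$ to all orders \cite{BLP,BP}. The higher-order effective tensors in these expansions are studied in \cite{COV,ABV}, and the boundary layers in \cite{MV,AA}. We use these tools freely. Approximation results for learned homogenization \cite{BKRST,KMP} concern maps whose input is the coefficient. We know of no earlier determination of the optimal error of prediction from a patch of $u_0$.

We show that this error is governed by the first effective symbol that is not a multiple of the homogenized quadratic form. The main difficulty is to decide whether such a symbol exists. For smooth scalar $\kappa$, the Liouville transform turns this into a question about the Fermi variety of a periodic Schr\"odinger operator. The closest rigidity theorems in that setting are those of Kn\"orrer and Trubowitz \cite{KT} for planar Bloch varieties and of B\"attig, Kn\"orrer and Trubowitz \cite{BKT} for Fermi varieties in three dimensions; see \cite{Liu} for discrete operators. They do not apply to composites, whose conductivities jump. We settle the planar question for all bounded measurable, possibly anisotropic, conductivities. The proof uses no high-frequency asymptotics.

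\subsection{Contributions}
The results are the following.
\begin{enumerate}
\item We find the exact order of the optimal error for every number of generic sensors and for every non-dense open patch, and show that BelNet attains it (Theorem \ref{thm_sat}).
\item We prove that a planar medium has no error floor if and only if $\det\kappa$ is constant (Theorem \ref{thm_plane}).
\item We show that the floor is generically $\ep^2$, and that every even power occurs for smooth scalar media of arbitrarily small contrast (Theorem \ref{thm_orders}).
\item For the Dirichlet problem on a cube, we give a necessary and sufficient condition for interior patches to improve the order of the error at all (Theorem \ref{thm_dir}).
\end{enumerate}

Section \ref{sec_prelim} fixes the setting and states the known results that we use. Section \ref{sec_main} contains the theorems and their proofs. Section \ref{sec_ex} applies them to specific media.

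\section{Preliminary Results and Lemmata}\label{sec_prelim}

Fix a continuous non-polynomial activation $a$. For sensors $\hat y=(y_1,\dots,y_N)$, a BelNet \cite{ZLS} has the form
\begin{equation}\label{belnet}
\mathcal B(u,\hat y)(x)=\sum_{k=1}^K a(W_x^k\cdot x+b_x^k)\,(c^k)^\intercal a\big(W^k\mathcal N(\hat y)u(\hat y)+b^k\big).
\end{equation}
The projection net $\mathcal N$ has one hidden layer and takes values in $\R^{C\times N}$. The two factors in each summand come from the construction net and from a nonlinear net. Networks with one hidden layer are dense in the continuous functions on any compact subset of a Euclidean space \cite{LLPS}.

Let $d\ge2$. A \emph{medium} is a measurable, $\Z^d$-periodic field $\kappa(z)$ of real symmetric matrices with $\nu I\le\kappa\le\nu^{-1}I$ for some $\nu>0$. If $d\le3$, we assume nothing more and put $\rho=2$. If $d\ge4$, we assume that $\kappa$ is H\"older continuous and put $\rho=\infty$. In both cases $\rho>d/2$. We write $\langle\cdot\rangle$ for the mean over $\T^d=\R^d/\Z^d$. Fourier series are indexed by $k\in2\pi\Z^d$, and the dot product on $\CC^d$ is bilinear.

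The correctors $\chi_i$ are the periodic mean-zero solutions of $\nabla\cdot\kappa(e_i+\nabla\chi_i)=0$. The homogenized matrix is given by $\bar\kappa e_i=\langle\kappa(e_i+\nabla\chi_i)\rangle$; it is symmetric and positive definite. For $1/\ep\in\mathbb N$, put
\[
q(\zeta)=\zeta\cdot\bar\kappa\zeta,\qquad A_\ep=\nabla\cdot\kappa(x/\ep)\nabla,\qquad A_0=q(\partial).
\]
The domain $\Omega$ is either $\T^d$ or the cube $(0,1)^d$. For $\ep\ge0$, let $S_\ep$ be the inverse of $A_\ep$, taken on mean-zero functions on the torus and with zero boundary values on the cube. The coarse-to-fine map $u_0\mapsto u_\ep$ is
\[
G_\ep u=\langle u\rangle+S_\ep A_0u\quad\text{on the torus},\qquad G_\ep u=S_\ep A_0u\quad\text{on the cube}.
\]

The input class $V$ is the unit ball of the real Sobolev space $H^s(\Omega)$, restricted on the cube to functions vanishing on $\partial\Omega$. In a statement about errors of order $\ep^r$, $s$ is any fixed integer with $s>r+4+d/2$. Then $V$ is compact in $C^{r+4}$.

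\begin{definition}
For a point $x$ and a set $P\subset\Omega$, the \emph{patch error} is
\[
E_\ep(x,P)=\inf_{\mathcal F}\ \sup_{u\in V}\big|G_\ep u(x)-\mathcal F(u|_P)\big|,
\]
where $\mathcal F$ ranges over all real-valued maps and may depend on $\kappa,\ep,x$ and $P$.
\end{definition}

This is a lower bound for the worst-case error of every network with sensors in $P$. As usual in optimal recovery \cite{TWW},
\begin{equation}\label{radius}
E_\ep(x,P)=\sup\{|G_\ep u(x)|:\ u\in V,\ u|_P=0\}.
\end{equation}
Indeed, if $u|_P=0$, then $u$ and $-u$ give the same data. Conversely, if $u,u'\in V$ agree on $P$, then $(u-u')/2\in V$ vanishes on $P$, so the midpoint of the possible values attains the bound.

We use three classical results.

\begin{lemma}[Regularity and homogenization; \cite{GT,JKO}]\label{lem_reg}
The constants and H\"older exponents below depend only on the ellipticity and on the sets involved.
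\begin{enumerate}
\item $\|S_\ep(g+\nabla\cdot F)\|_{C^\gamma(\overline\Omega)}\le c(\|g\|_{L^\rho}+\|F\|_{L^\infty})$, where $\langle g\rangle=0$ on the torus.
\item Solutions of a homogeneous uniformly elliptic equation in divergence form obey the maximum principle. Their H\"older norm on a compact subset is bounded by a multiple of their $L^2$ norm.
\item For a fixed source and fixed boundary values, the solutions for $A_\ep$ converge weakly in $H^1$ to the solution for $A_0$.
\end{enumerate}
In particular, $\|S_\ep g-S_0g\|_{L^\infty}\to0$ uniformly for $g$ in a compact subset of $L^\rho$.
\end{lemma}

In the plane, write $J(\xi_1,\xi_2)=(-\xi_2,\xi_1)$.

\begin{lemma}[Sto\"ilow factorization; \cite{AIM}]\label{lem_qr}
Let $U,U^*\in H^1_{\rm loc}(\R^2)$ be real, with $\nabla U^*=J\kappa\nabla U$. If $F=U+iU^*$ is not constant, then $F$ is a nonconstant holomorphic function of a quasiconformal homeomorphism, and $\nabla U\ne0$ almost everywhere. Consequently, each zero of $F$ is isolated and has positive degree, so every continuous map uniformly close enough to $F$ near that zero also has a zero.
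\end{lemma}

\begin{lemma}[Boundary layers; \cite{MV,AA}]\label{lem_bl}
There is a function $b\in H^1_{\rm loc}(\R\times\T^{d-1})$ that equals $\chi_1$ on $\{z_1=0\}$ and solves $\nabla\cdot\kappa\nabla b=0$ elsewhere, and there are constants $c_\pm\in\R$ and $\gamma>0$, such that
\[
e^{\gamma|z_1|}\big(|b-c_\pm|+|\nabla b|\big)\in L^2(\{\pm z_1>0\}).
\]
\end{lemma}

\section{Main Results}\label{sec_main}

\subsection{The locality order}

We first collect the higher-order cell problems of \cite{BP} in one generating function. For $\zeta\in\CC^d$, let $A(\zeta)=(\nabla+\zeta)\cdot\kappa(\nabla+\zeta)$, and seek $\psi\in H^1(\T^d)$ and a number $\Lambda$ with
\begin{equation}\label{cell}
A(\zeta)\psi=\Lambda,\qquad\langle\psi\rangle=1.
\end{equation}
If $\Lambda=0$, then $e^{\zeta\cdot z}\psi$ solves $\nabla\cdot\kappa\nabla u=0$ on $\R^d$.

\begin{lemma}\label{lem_cell}
For small $\zeta$, problem \eqref{cell} has a unique solution, which is holomorphic in $\zeta$. Let $\psi^{(j)}$ and $\Lambda_j$ be its parts of degree $j$ in $\zeta$.
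\begin{enumerate}
\item The coefficients of $\psi^{(j)}$ are real continuous functions with gradients in $L^\rho$. Moreover, $\psi^{(0)}=1$ and $\psi^{(1)}=\zeta\cdot\chi$.
\item $\Lambda=q+\Lambda_4+\Lambda_6+\cdots$, with real coefficients.
\item For any fixed $\zeta$, the solution at $t\zeta$ extends holomorphically to $t\in\CC\setminus D$, where $D$ is closed and discrete and $0\notin D$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $(\psi,\Lambda)\mapsto(A(\zeta)\psi-\Lambda,\langle\psi\rangle)$ from $H^1\times\CC$ to $H^{-1}\times\CC$ is invertible at $\zeta=0$. It is polynomial in $\zeta$, real for real $\zeta$, and differs from its value at $0$ by a compact operator. This gives the first assertion, and part 3 follows from the analytic Fredholm theorem. Comparing degrees gives
\[
\nabla\cdot\kappa\nabla\psi^{(j)}=\Lambda_j-\nabla\cdot(\kappa\zeta\psi^{(j-1)})-\zeta\cdot\kappa\nabla\psi^{(j-1)}-(\zeta\cdot\kappa\zeta)\psi^{(j-2)}.
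\]
Part 1 follows by induction, using Lemma \ref{lem_reg} for $d\le3$ and Schauder estimates for $d\ge4$. Taking means gives $\Lambda_0=0$ and $\Lambda_2=q$. Finally, testing \eqref{cell} with $\psi(\cdot,-\zeta)$ gives
\[
\Lambda(\zeta)=-\big\langle(\nabla-\zeta)\psi(\cdot,-\zeta)\cdot\kappa(\nabla+\zeta)\psi(\cdot,\zeta)\big\rangle,
\]
which is even in $\zeta$ because $\kappa$ is symmetric.
\end{proof}

\begin{definition}
The \emph{locality order} $p=p(\kappa)$ is the least $j$ such that $q$ does not divide $\Lambda_{j+2}$. If there is no such $j$, then $p=\infty$.
\end{definition}

Thus $p\in\{2,4,\dots,\infty\}$. The terms divisible by $q$ can be absorbed into the correctors. Define formal power series
\[
M=\sum_{0\le j<p}\frac{\Lambda_{j+2}}{q}=1+O(|\zeta|^2),\qquad \phi=\frac{\psi}{M}=\sum_\alpha\phi_\alpha(z)\zeta^\alpha,
\]
and the differential operators
\[
T^n_\ep u(x)=\sum_{|\alpha|\le n}\ep^{|\alpha|}\phi_\alpha(x/\ep)\,\partial^\alpha u(x).
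\]
In particular, $T^1_\ep u=u+\ep\chi(x/\ep)\cdot\nabla u$. Put $B_r=0$ for $r<p$, and $B_p=\Lambda_{p+2}$ if $p<\infty$.

\begin{lemma}\label{lem_exp}
Let $r$ be an integer with $1\le r\le p$. For $u\in V$,
\begin{equation}\label{residual}
A_\ep T_\ep^{r+2}u=A_0u+\ep^rB_r(\partial)u+\ep^{r+1}(g+\nabla\cdot F),
\end{equation}
where $\|g\|_{L^\rho}+\|F\|_{L^\infty}$ is bounded independently of $u$ and $\ep$. On the torus, and on the cube if $u$ has compact support, we have
\begin{equation}\label{expansion}
G_\ep u=T_\ep^ru-\ep^rS_\ep B_r(\partial)u+O(\ep^{r+1})
\end{equation}
in the supremum norm, uniformly in $u$.
\end{lemma}

\begin{proof}
Let $n=r+2$, and let $\phi^{(j)}$ be the part of $\phi$ of degree $j$. The terms of degree at most $n$ in $A(\zeta)\phi=\Lambda/M$ are $q+B_r$. Hence
\[
A(\zeta)\sum_{j\le n}\phi^{(j)}=q+B_r+\nabla\cdot(\kappa\zeta\phi^{(n)})+\zeta\cdot\kappa\nabla\phi^{(n)}+(\zeta\cdot\kappa\zeta)(\phi^{(n-1)}+\phi^{(n)}).
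\]
By the chain rule, $\ep^2A_\ep T^n_\ep u$ is obtained from this expression by setting $z=x/\ep$ and replacing each $\zeta^\alpha$ by $\ep^{|\alpha|}\partial^\alpha u$. The terms after $q+B_r$ have degree $r+3$ or $r+4$. Their coefficients either lie in $L^\rho$ or have the form $\nabla\cdot X$ with $X$ bounded. For the latter, $|\alpha|=r+3$ and
\[
(\nabla\cdot X)(x/\ep)\,\partial^\alpha u=\ep\nabla\cdot\big(X(x/\ep)\partial^\alpha u\big)-\ep X(x/\ep)\cdot\nabla\partial^\alpha u.
\]
This proves \eqref{residual}.

To obtain \eqref{expansion}, apply $S_\ep$ and Lemma \ref{lem_reg}. On the cube, $T^n_\ep u$ vanishes on the boundary. On the torus, we must compare means. For $\alpha\neq0$, only frequencies with $|k|\ge2\pi/\ep$ contribute to $\int\phi_\alpha(x/\ep)\partial^\alpha u$, so this integral is $O(\ep^{s-|\alpha|})$. Thus $\langle T^n_\ep u\rangle=\langle u\rangle+O(\ep^s)$.
\end{proof}

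The next lemma shows that the term of order $\ep^p$ depends on the input in every part of the domain.

\begin{lemma}\label{lem_nonlocal}
Let $p<\infty$ and $x\in\Omega$, and let $\mathcal O\subset\Omega\setminus\{x\}$ be open and nonempty. There is $u\in C_c^\infty(\mathcal O)$ with $S_0\Lambda_{p+2}(\partial)u(x)\neq0$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the Green function of $A_0$ with pole $x$, and let $\Gamma$ be the standard fundamental solution on $\R^d$. The function $\mathcal G$ is real analytic on the connected set $\Omega\setminus\{x\}$, and $\mathcal G-\Gamma(\cdot-x)$ is smooth near $x$. For $u\in C_c^\infty(\mathcal O)$,
\[
S_0\Lambda_{p+2}(\partial)u(x)=\int u\,\Lambda_{p+2}(\partial)\mathcal G.
\]
If this always vanishes, then $\Lambda_{p+2}(\partial)\mathcal G=0$ on $\Omega\setminus\{x\}$. So $\Lambda_{p+2}(\partial)\Gamma$ is bounded on a punctured neighborhood of $0$. On $\R^d\setminus\{0\}$ it is homogeneous of degree $-d-p$, so it vanishes there. Hence, as a distribution, $\Lambda_{p+2}(\partial)\Gamma=Q(\partial)\delta$ for a polynomial $Q$. Applying $q(\partial)$ gives $\Lambda_{p+2}=qQ$, contrary to the definition of $p$.
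\end{proof}

\subsection{The optimal error and the number of sensors}

Let $N_r=\binom{r-1+d}{d}$, the dimension of the space of polynomials of degree less than $r$. A tuple of $N_r$ points is \emph{unisolvent} if it admits unique interpolation from this space. Almost every tuple is unisolvent. For offsets $\hat h=(h_1,\dots,h_N)\in(\R^d)^N$, write $x+\ep\hat h$ for the sensors $x+\ep h_j$.

\begin{theorem}[\textbf{Saturation of patch prediction}]\label{thm_sat}
Let $\Omega=\T^d$.
\begin{enumerate}
\item Suppose $p<\infty$. If $P$ is open, contains $x$, and is not dense, then
\[
\lim_{\ep\to0}\ep^{-p}E_\ep(x,P)=\sup\{|S_0\Lambda_{p+2}(\partial)u(x)|:\ u\in V,\ u|_P=0\}\in(0,\infty).
\]
\item Let $r$ be an integer with $1\le r\le p$, and let $Z\subset(\R^d)^{N_r}$ be a compact set of unisolvent tuples. There is $c>0$ such that, for every $\ep$, some BelNet with $N=C=N_r$ satisfies
\[
|G_\ep u(x)-\mathcal B(u,x+\ep\hat h)(x)|\le c\,\ep^r\qquad\text{for all }u\in V,\ x\in[0,1]^d,\ \hat h\in Z.
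\]
\item Let $N_r\le N<N_{r+1}$. For almost every $\hat h\in(\R^d)^N$,
\[
\sup_xE_\ep(x,x+\ep\hat h)\asymp\ep^{\min(r,p)}\qquad(\ep\to0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} If $u|_P=0$, then $T^p_\ep u(x)=0$. The limit therefore follows from \eqref{radius}, \eqref{expansion} and the last sentence of Lemma \ref{lem_reg}. It is positive by Lemma \ref{lem_nonlocal} with $\mathcal O=\Omega\setminus\overline P$.

\emph{Part 2.} Regard $u$ as a periodic function on $\R^d$. Let $Q$ be the polynomial of degree less than $r$ that interpolates $u$ at $\hat y=x+\ep\hat h$. Let $Q_0$ be the Taylor polynomial of $u$ at $x$ of degree $r-1$. The polynomial $h\mapsto(Q-Q_0)(x+\ep h)$ is $O(\ep^r)$ at each $h_j$. Since $Z$ is compact, its coefficients are $O(\ep^r)$. This says that $\ep^{|\alpha|}\partial^\alpha(Q-u)(x)=O(\ep^r)$ for $|\alpha|<r$. By \eqref{expansion},
\[
G_\ep u(x)=T^{r-1}_\ep Q(x)+O(\ep^r)=\sum_{|\beta|<r}t_\beta(x)\,[v(\hat y)u(\hat y)]_\beta+O(\ep^r).
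\]
Here $t_\beta=T_\ep^{r-1}x^\beta$ is continuous, and $v(\hat y)$ is the inverse Vandermonde matrix, which is continuous on the compact set of possible $\hat y$. Approximate $v$ by a projection net, and each $t_\beta$ by a sum $\sum_k\lambda_{\beta k}a(W^k_x\cdot x+b^k_x)$. Then approximate the linear functions $\xi\mapsto\sum_\beta\lambda_{\beta k}\xi_\beta$ by nonlinear nets on a ball containing all values $\mathcal N(\hat y)u(\hat y)$. This gives \eqref{belnet} with an additional error below $\ep^r$.

\emph{Part 3.} The upper bound follows from part 2, using the first $N_{\min(r,p)}$ sensors. If $r\ge p$, the lower bound follows from part 1, because the sensors eventually lie in a fixed small ball about $x$.

Suppose $r<p$. On polynomials of degree at most $r$, consider the functional
\[
\ell(Q)=\sum_{|\alpha|\le r}\phi_\alpha(0)\partial^\alpha Q(0).
\]
It is nonzero, since $\ell(1)=1$. Point evaluations span the dual space, whose dimension exceeds $N$. Hence $\ell$ and the evaluations at $h_1,\dots,h_N$ are linearly independent for some $\hat h$, and thus for almost every $\hat h$. For such $\hat h$, choose $Q$ with $\ell(Q)=1$ and $Q(h_j)=0$ for all $j$. Let $\eta$ be a smooth cutoff with small support, equal to $1$ near $0$, and put $u(x)=c_0\ep^rQ(x/\ep)\eta(x)$. Then $u\in V$ for some $c_0>0$ independent of $\ep$, and $u$ vanishes at the sensors $\ep h_j$. By \eqref{expansion}, $G_\ep u(0)=c_0\ep^r+O(\ep^{r+1})$, and \eqref{radius} applies.
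\end{proof}

\begin{remark}
The exponent rises by one each time the number of generic sensors reaches some $N_r$, and it stops at $N_p$. After that, even exact knowledge of $u_0$ everywhere outside one fixed small ball can improve only the constant.
\end{remark}

\subsection{Media without an error floor}

If $p=\infty$ and $q(\zeta)=0$, then $\Lambda(t\zeta)=0$ for small $t$. By Lemma \ref{lem_cell} and the identity theorem, there is a holomorphic family $\psi_t\in H^1(\T^d)$ with
\begin{equation}\label{family}
A(t\zeta)\psi_t=0,\qquad\langle\psi_t\rangle=1\qquad(t\in\CC\setminus D).
\end{equation}
In the plane, we show that the ratio of the stream function to the solution $e^{t\zeta\cdot z}\psi_t$ stays in a half-plane as $t$ varies. For a laminate this ratio is essentially a Weyl function, as in proofs of Borg's theorem \cite{CGHL}. A related half-plane property of exponentially growing solutions is used by Astala and P\"aiv\"arinta \cite{AP}. Quasiregular maps are applied to periodic composites by Alessandrini and Nesi \cite{AN}.

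\begin{theorem}[\textbf{Planar rigidity}]\label{thm_plane}
Let $\kappa$ be any medium in dimension two. Then $p(\kappa)=\infty$ if and only if $\det\kappa$ is constant almost everywhere. In particular, $p(\kappa)<\infty$ for every nonconstant scalar medium.
\end{theorem}

\begin{proof}
The matrix $J\kappa$ has trace zero, so $(J\kappa)^2=-(\det\kappa)I$. The same holds for $\bar\kappa$.

Suppose first that $\det\kappa=c^2$ with $c>0$. Put $U=z_1+\chi_1$, and choose a real $U^*$ with $\nabla U^*=J\kappa\nabla U$. Then $\Phi=cU+iU^*$ is the sum of a linear function $\zeta\cdot z$, with $\zeta\ne0$, and a continuous periodic function. It satisfies $J\kappa\nabla\Phi=-ic\nabla\Phi$. The same equation holds for $e^{t\Phi}$, so $\kappa\nabla e^{t\Phi}$ is divergence free. Uniqueness in \eqref{cell} gives $\Lambda(t\zeta)=0$ for small $t$. Thus every $\Lambda_j$, including $q$, vanishes at $\zeta$ and at $\bar\zeta$. These vectors span the two distinct null lines of $q$. Hence $q$ divides every $\Lambda_j$.

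Now suppose that $p=\infty$. Choose $\zeta\ne0$ with
\[
J\bar\kappa\zeta=\mu\zeta,\qquad\mu=i\sqrt{\det\bar\kappa}.
\]
Then $q(\zeta)=\mu\,\zeta\cdot J^{-1}\zeta=0$. Since $q$ is positive definite on $\R^2$, the vectors $\re\zeta$ and $\im\zeta$ are linearly independent. Let $\psi_t$ be as in \eqref{family}.

\emph{Step 1: stream functions.} Put $Y_t=\kappa(\nabla+t\zeta)\psi_t$. Equation \eqref{family} says that $(ik+t\zeta)\cdot\hat Y_t(k)=0$. The vector $ik+t\zeta$ vanishes only for $(k,t)=(0,0)$. For all other pairs there is thus a unique number $\hat\theta_t(k)$ with
\[
J\hat Y_t(k)=\hat\theta_t(k)(ik+t\zeta).
\]
Taking the dot product with $J\zeta$, or with $\bar\zeta$, gives
\[
\hat\theta_t(k)=\frac{\zeta\cdot\hat Y_t(k)}{i\,J\zeta\cdot k}\quad(k\ne0),\qquad
\hat\theta_t(0)=\frac{\bar\zeta\cdot J\langle Y_t\rangle}{t|\zeta|^2}.
\]
Here $|J\zeta\cdot k|\ge c|k|$, $Y_0=0$, and $\langle Y_t\rangle=t\bar\kappa\zeta+O(t^2)$. So these numbers are the Fourier coefficients of a holomorphic family $\theta_t\in H^1(\T^2)$ on $\CC\setminus D$, with $\theta_0\equiv\mu$.

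The functions $u_t=e^{t\zeta\cdot z}\psi_t$ and $v_t=e^{t\zeta\cdot z}\theta_t$ satisfy
\begin{equation}\label{conj}
\nabla v_t=J\kappa\nabla u_t.
\end{equation}
They solve the equations $\nabla\cdot\kappa\nabla u=0$ and $\nabla\cdot(\kappa/\det\kappa)\nabla v=0$, which do not involve $t$. By the interior estimate in Lemma \ref{lem_reg}, $\psi_t(z)$ and $\theta_t(z)$ are therefore jointly continuous in $(t,z)$, and holomorphic in $t$ for each $z$.

\emph{Step 2: positivity.} Let
\[
w_t=\im(\overline{\psi_t}\,\theta_t),\qquad D'=D\cup\{t:\ \im(t\zeta)\in\pi\Z^2\}.
\]
The map $t\mapsto\im(t\zeta)$ is a real-linear isomorphism onto $\R^2$. Hence $D'$ is closed and discrete, and $\CC\setminus D'$ is connected. Let $\Sigma$ be the set of $t\in\CC\setminus D'$ for which $w_t>0$ on all of $\T^2$. It is open because $\T^2$ is compact, and nonempty because $w_0=\im\mu>0$.

We claim that $\Sigma$ is closed in $\CC\setminus D'$. Otherwise there are $t_n\in\Sigma$ with $t_n\to t\notin D'$ and a point $z_0$ with $w_t(z_0)=0$. The numbers $u_t(z_0)$ and $v_t(z_0)$ then lie on one real line through the origin. Choose $\lambda$ with $|\lambda|=1$ that rotates this line to the imaginary axis, and set
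\[
F_\tau=\re(\lambda u_\tau)+i\re(\lambda v_\tau).
\]
Then $F_t(z_0)=0$. The maps $F_{t_n}$ have no zeros, because $w_{t_n}>0$, and they converge to $F_t$ locally uniformly. By \eqref{conj} and Lemma \ref{lem_qr}, $F_t$ must be constant, hence zero. So $\lambda u_t$ is purely imaginary. It is not identically zero, since $\langle\psi_t\rangle=1$, and it satisfies $u_t(z+e_j)=e^{t\zeta_j}u_t(z)$. Both numbers $e^{t\zeta_j}$ are therefore real. This means $t\in D'$, a contradiction. We conclude that $\Sigma=\CC\setminus D'$.

\emph{Step 3: Liouville's theorem.} Fix $z$. By Step 2, $m(t)=\theta_t(z)/\psi_t(z)$ is holomorphic on $\CC\setminus D'$ and has positive imaginary part. The bounded function $(m-i)/(m+i)$ extends across $D'$ to an entire function, so it is constant. Letting $t\to0$ gives $m\equiv\mu$. Thus $v_t=\mu u_t$, and \eqref{conj} becomes
\[
J\kappa\nabla u_t=\mu\nabla u_t.
\]
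Fix $t\in\CC\setminus D'$. Then $u_t$ is not constant, so $\nabla u_t\ne0$ almost everywhere, by Lemma \ref{lem_qr} applied to its real or imaginary part. Hence $\mu$ is an eigenvalue of $J\kappa(z)$ for almost every $z$, and $\det\kappa=-\mu^2=\det\bar\kappa$.
\end{proof}

\begin{remark}
Suppose a scalar $\kappa$ equals $1$ outside a disc in each cell, and has the same Dirichlet-to-Neumann map on that disc as the constant $1$. For $\zeta\cdot\zeta=0$, replace $e^{\zeta\cdot z}$ in every disc by the solution with the same boundary values. The result is a global solution, so $p=\infty$ and $\kappa\equiv1$. Theorem \ref{thm_plane} thus contains the case of the uniqueness theorem of \cite{AP} in which one conductivity is constant.
\end{remark}

For completeness, we also treat smooth scalar media in higher dimensions. The statement is of the same type as the rigidity theorem of \cite{BKT}, and we claim no priority for it. The first step of the proof is the complex quasimomentum argument of Thomas \cite{Th}.

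\begin{proposition}\label{prop_high}
If $d\ge3$ and $\kappa$ is a nonconstant scalar medium of class $C^2$, then $p(\kappa)<\infty$.
\end{proposition}

\begin{proof}
Suppose $p=\infty$. The operators $A(\zeta)$ are Fredholm of index zero, so the set where they have a kernel is closed. By \eqref{family}, it contains the whole cone $\{q=0\}$. Put $W=\Delta\sqrt\kappa/\sqrt\kappa$ and $L=\|W\|_{L^\infty}$. If $q(\xi)=0$, then multiplying an element of $\ker A(i\xi)$ by $\sqrt\kappa$ gives $f\in H^2(\T^d)$ with $\|f\|_{L^2}=1$ and
\begin{equation}\label{fourier}
\sigma(k)\hat f(k)=-\widehat{Wf}(k),\qquad\sigma(k)=(k+\xi)\cdot(k+\xi).
\end{equation}
In particular,
\begin{equation}\label{moments}
\sum_k|\sigma(k)|^2|\hat f(k)|^2\le L^2,\qquad\sum_k\sigma(k)|\hat f(k)|^2\in[-L,L].
\end{equation}

Suppose some nonzero $e\in\Z^d$ is not an eigenvector of $\bar\kappa$. Then there is $\omega\in\R^d$ with $\omega\cdot\bar\kappa e=0$, $q(\omega)=q(e)$ and $\omega\cdot e>0$. Take $\xi=\tau(\omega+ie)$ with $\tau\omega\cdot e\in\pi+2\pi\Z$. Then $q(\xi)=0$ and $|\im\sigma(k)|\ge2\pi\tau$ for all $k$, contradicting \eqref{moments} for large $\tau$. Hence $\bar\kappa$ is a multiple of the identity.

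Choose a unit vector $\omega\perp e_1$ whose last $d-1$ coordinates are rationally independent. Take $\xi=(\tau+i)(\omega+ie_1)$ with $\tau\ge3$, and write $k_\omega=k\cdot\omega$. Then $q(\xi)=0$ and
\[
\sigma(k)=|k|^2+2(\tau+i)(k_\omega+ik_1),\qquad |k|^2=\re\sigma-\tau\im\sigma+2(1+\tau^2)k_1.
\]
We claim that $|\sigma(k)|\ge\tau|k_1|$, and may assume $k_1\neq0$. If $|k_\omega|\le\tau|k_1|/2$, the imaginary part gives the claim. Otherwise $|k|>\pi\tau$, and $|\sigma|\ge|k|(\pi\tau-2\sqrt{\tau^2+1})\ge\tau|k|$. Since $|k_1|\le k_1^2/(2\pi)$, the claim and \eqref{moments} give
\[
\|\nabla f\|_{L^2}^2\le L+2(1+\tau^2)\frac{L^2}{2\pi\tau^2}\le L+L^2.
\]
Let $\tau\to\infty$. For each $k\ne0$ we have $|\sigma(k)|\to\infty$, so $\hat f(k)\to0$. With the gradient bound, this gives $\|f-\hat f(0)\|_{L^2}\to0$ and $|\hat f(0)|\to1$. Equation \eqref{fourier} at $k=0$ reads $\langle Wf\rangle=0$, so $\langle W\rangle=0$. But $\langle W\rangle=\langle|\nabla\sqrt\kappa|^2/\kappa\rangle>0$.
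\end{proof}

\subsection{Every even order occurs}

Although $p$ is finite for these media, it has no upper bound. For a single inclusion, the analogous structures are those with finitely many vanishing polarization tensors, studied in \cite{AKLL}.

\begin{theorem}\label{thm_orders}
For every $d\ge2$ and every even $p_0\ge2$, there are scalar trigonometric polynomials $\kappa$, arbitrarily close to $1$, with $p(\kappa)=p_0$. Among scalar media, those with $p=2$ form an open dense set in the $L^\infty$ norm.
\end{theorem}

\begin{proof}
Let $\mathcal K\subset2\pi\Z^d\setminus\{0\}$ be finite and contain no opposite pair. For weights $w_k>0$ and small real $\delta$, put
\[
\kappa=1+\delta\beta,\qquad\beta(z)=\sum_{k\in\mathcal K}2\sqrt{w_k}\cos(k\cdot z).
\]
The solution of \eqref{cell} depends analytically on $\kappa\in L^\infty$. For $k\ne0$, it has Fourier coefficients
\[
\hat\psi(k)=-\delta\hat\beta(k)\frac{\zeta\cdot(\zeta+ik)}{(\zeta+ik)\cdot(\zeta+ik)}+O(\delta^2).
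\]
Since $\Lambda=\langle\kappa\,\zeta\cdot(\nabla+\zeta)\psi\rangle$, we obtain
\[
\Lambda=\zeta\cdot\zeta-\delta^2\sum_{k\ne0}|\hat\beta(k)|^2\frac{(\zeta\cdot(\zeta+ik))^2}{(\zeta+ik)\cdot(\zeta+ik)}+O(\delta^3).
\]
Modulo $\zeta\cdot\zeta$, the last fraction equals $(k\cdot\zeta)^2/(|k|^2-2ik\cdot\zeta)$. The part of degree $2j$ of this expression is $(-4)^{j-1}|k|^{2-4j}(k\cdot\zeta)^{2j}$.

Let $\mathcal H_n$ be the space of real harmonic homogeneous polynomials of degree $n$. It is a complement to the multiples of $\zeta\cdot\zeta$ in degree $n$, and hence to the multiples of $q$ when $\delta$ is small. Let $\Pi$ and $\Pi_q$ be the corresponding projections onto $\mathcal H_n$. Put $\mathcal H=\mathcal H_4\oplus\mathcal H_6\oplus\dots\oplus\mathcal H_{p_0+2}$ and
\[
\Theta(\delta,w)=\delta^{-2}\big(\Pi_q\Lambda_4,\Pi_q\Lambda_6,\dots,\Pi_q\Lambda_{p_0+2}\big)\in\mathcal H.
\]
Since $\Lambda_{2j}=O(\delta^2)$ for $j\ge2$, this map extends analytically to $\delta=0$, where
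\[
\Theta(0,w)=\sum_{k\in\mathcal K}w_kX(k),\qquad X(k)=\Big(-2(-4)^{j-1}|k|^{2-4j}\,\Pi(k\cdot\zeta)^{2j}\Big)_{2\le j\le p_0/2+1}.
\]

We claim that the nonnegative combinations of the vectors $X(k)$, $k\in2\pi\Z^d\setminus\{0\}$, fill $\mathcal H$. Otherwise a nonzero linear functional on $\mathcal H$ is nonnegative on all of them. Its value on $X(k)$ has the form $\sum_j|k|^{2-4j}R_j(k)$, where $R_j$ is a homogeneous polynomial of degree $2j$. Each $R_j$ is harmonic, because $\Delta_k(k\cdot\zeta)^{2j}$ is a multiple of $\zeta\cdot\zeta$. They are not all zero, because powers of linear forms span the homogeneous polynomials. Take the least $j$ with $R_j\ne0$. Its summand has degree $2-2j$ and decays most slowly along rays. So $R_j\ge0$ in every rational direction, and hence everywhere. This is impossible, since $R_j$ has mean zero on the sphere. The claim follows.

As $X(-k)=X(k)$, we can choose $\mathcal K$ so that the nonnegative combinations of its vectors $X(k)$ already fill $\mathcal H$. Writing $-\sum_{k\in\mathcal K}X(k)$ as such a combination gives strictly positive weights $w^0$ with $\Theta(0,w^0)=0$. The derivative of $\Theta$ in $w$ is surjective there. By the implicit function theorem, for every small $\delta$ the map $\Theta(\delta,\cdot)$ takes all values near $0$, at weights near $w^0$. A value $(0,\dots,0,R)$ with $R\ne0$, for $\delta\neq0$, gives $p=p_0$.

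Finally, $p=2$ means that $\Lambda_4$ and the polynomials $q\zeta^\alpha$, $|\alpha|=2$, are linearly independent. This is an open condition. Join any scalar medium by a segment to one with $p=2$. Some minor expressing this independence is real analytic along the segment and nonzero at its end, so it has only finitely many zeros. This proves density.
\end{proof}

\subsection{Dirichlet conditions}

The multiscale experiments of \cite{ZLS} use Dirichlet conditions. These can create a second nonlocal term, which is larger than the first.

\begin{theorem}\label{thm_dir}
Let $\Omega=(0,1)^d$, and let $P$ be open with $x\in P$ and $\overline P\subset\Omega$. Then $\sup_{u\in V}\|G_\ep u-u\|_{L^\infty}=O(\ep)$, and the following hold.
\begin{enumerate}
\item If $p<\infty$, then $\liminf_{\ep\to0}\ep^{-p}E_\ep(x,P)>0$.
\item If $\chi_i$ vanishes on $\{z_i=0\}$ for every $i$, then $E_\ep(x,P)=O(\ep^2)$.
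\item If some $\chi_i$ does not vanish identically on $\{z_i=0\}$, then $E_\ep(x,P)\asymp\ep$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from \eqref{radius}, \eqref{expansion} and Lemma \ref{lem_nonlocal}, as on the torus.

For $u\in V$, let $\vartheta_\ep$ solve $A_\ep\vartheta_\ep=0$ with boundary values $\chi(x/\ep)\cdot\nabla u$. The function $G_\ep u-T^3_\ep u+\ep\vartheta_\ep$ is $O(\ep^2)$ on $\partial\Omega$. By \eqref{residual} with $r=1$ and Lemma \ref{lem_reg}, it is $O(\ep^2)$ everywhere. Thus
\begin{equation}\label{dirichlet}
G_\ep u=u+\ep\chi(x/\ep)\cdot\nabla u-\ep\vartheta_\ep+O(\ep^2).
\end{equation}
The maximum principle gives $\vartheta_\ep=O(1)$, which proves the upper bounds of order $\ep$. On the faces $x_i\in\{0,1\}$, the boundary value of $\vartheta_\ep$ is $\chi_i(x/\ep)\partial_iu$, and $x_i/\ep$ is an integer. In part 2 we therefore have $\vartheta_\ep=0$, and the bound follows.

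For part 3, assume $i=1$, and take $b$ and $c_\pm$ from Lemma \ref{lem_bl}. We first show that $c_+$ and $c_-$ are not both zero. Let $U=z_1+\chi_1$. The function $U-b$ vanishes on $\{z_1=0\}$ and grows linearly, so it is an admissible test function for the equation of $b$. Let $b_0(z_1)$ equal $c_-$ for $z_1\le0$ and $c_+$ for $z_1\ge1$, and be linear in between. Then $b-b_0$ decays exponentially, so it is an admissible test function for the equation of $U$. Integrating over the cylinder gives
\[
\int\nabla b\cdot\kappa\nabla b=\int\nabla b\cdot\kappa\nabla U=\int\nabla b_0\cdot\kappa\nabla U=\bar\kappa_{11}(c_+-c_-).
\]
If $c_+=c_-=0$, then $b\equiv0$, contrary to the assumption on $\chi_1$.

Suppose $c_+\ne0$; in the other case, use the face $x_1=1$. Let $\eta\ge0$ be a smooth bump that is positive at the center of the face $x_1=0$ and whose support misses $\overline P$ and the other faces. Scale it so that $u=x_1\eta\in V$. Then $\vartheta_\ep=\chi_1(x/\ep)\eta$ on $\partial\Omega$. For $\ep\ge0$, let $H_\ep$ solve $A_\ep H_\ep=0$ with boundary values $\eta$. Putting $b_\ep=(b(x/\ep)-c_+)\eta$ for $\ep>0$, we have
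\[
\vartheta_\ep-c_+H_\ep=b_\ep-S_\ep A_\ep b_\ep,
\]
\[
A_\ep b_\ep=\nabla\cdot\big((b(x/\ep)-c_+)\kappa(x/\ep)\nabla\eta\big)+\ep^{-1}\nabla\eta\cdot(\kappa\nabla b)(x/\ep).
\]
By Lemma \ref{lem_bl}, both $b(x/\ep)-c_+$ and $(x_1/\ep)(\nabla b)(x/\ep)$ are $O(\ep^{1/2})$ in $L^2(\Omega)$. Hardy's inequality $\|\varphi/x_1\|_{L^2}\le2\|\nabla\varphi\|_{L^2}$ for $\varphi\in H_0^1$ then gives $\|A_\ep b_\ep\|_{H^{-1}}=O(\ep^{1/2})$. Hence $\vartheta_\ep-c_+H_\ep\to0$ in $L^2$. By Lemma \ref{lem_reg}, $\vartheta_\ep(x)\to c_+H_0(x)$, and $H_0(x)>0$ by the strong maximum principle. Since $u|_P=0$, equation \eqref{dirichlet} gives $G_\ep u(x)=-\ep c_+H_0(x)+o(\ep)$. The lower bound follows from \eqref{radius}.
\end{proof}

\section{Examples}\label{sec_ex}

We apply the theorems to the two media of \cite{ZLS} with a single fast scale, and then to a composite. The calculations are exact.

\subsection{The one dimensional test medium}

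Let $\kappa(z)=0.8+0.5\sin2\pi z$. In dimension one, $q$ divides every $\Lambda_j$, so $p=\infty$. However, Lemma \ref{lem_exp} and the proof of Theorem \ref{thm_dir}(3) apply unchanged, with $b\equiv\chi(0)$. From $\chi'=\bar\kappa/\kappa-1$ and $\langle\chi\rangle=0$, we get
\[
\chi(0)=\int_0^1\Big(z-\frac12\Big)\chi'(z)\,dz=\bar\kappa\int_0^{1/2}t\left(\frac1{\kappa(\frac12+t)}-\frac1{\kappa(\frac12-t)}\right)dt>0.
\]
So every interior patch has error of exact order $\ep$ for the Dirichlet problem.

\subsection{The 2D test medium with one fast scale}

Let $\kappa=2+\sin2\pi z_1\cos2\pi z_2$, and write $\kappa=2(1+\beta)$. Define mean-zero functions by
\[
-\Delta f_1=\partial_1\beta,\qquad-\Delta f_{j+1}=\nabla\cdot(\beta\nabla f_j).
\]
Then $f_1=(8\pi)^{-1}\cos2\pi z_1\cos2\pi z_2$. Since $\sum_k|\hat\beta(k)|=1/2$, the quantity $\sum_k|k||\hat f_j(k)|$ is at least halved at each step. Hence $\sum_jf_j$ converges to $\chi_1$.

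Each frequency of $f_j$ is $2\pi$ times a pair of integers with the parity of $j$. For even $j$, this gives $f_j(0,0)=f_j(0,\frac12)$. For odd $j$, all frequencies have $|k|\ge2\sqrt2\pi$, with equality when $j=1$, so $|f_j|\le2^{1-j}/(8\pi)$. Therefore
\[
\chi_1(0,0)-\chi_1(0,\tfrac12)\ge\frac{2}{8\pi}\Big(1-\frac14-\frac1{16}-\cdots\Big)=\frac1{6\pi}.
\]
By Theorem \ref{thm_dir}, no predictor based on a fixed interior patch of the square improves the worst-case order $\ep$ of the homogenized solution.

\subsection{A hexagonal composite}

Consider a hexagonal array of disjoint discs in a background of different conductivity. After a linear change of variables, this is a $\Z^2$-periodic medium with nonconstant determinant, so $p<\infty$ by Theorem \ref{thm_plane}. It satisfies $\kappa(Rz)=R\kappa(z)R^\intercal$ for an integer matrix $R$ of order three. Uniqueness in \eqref{cell} gives $\Lambda(R^\intercal\zeta)=\Lambda(\zeta)$.

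The eigenvalues of $R^\intercal$ are $e^{\pm2\pi i/3}$, so $\Lambda_j$ vanishes on both eigenlines unless $3$ divides $j$. For $j=2$, this identifies the eigenlines as the null lines of $q$. Hence $p\in\{4,10,16,\dots\}$. On the torus, ten generic sensors give error $O(\ep^4)$ for this composite, whereas a generic planar medium saturates at $\ep^2$ with three.

\section{Conclusion}

For periodic media on the torus, one invariant determines both the best order of accuracy available from a patch and the number of generic sensors needed to reach it, and BelNet attains this order. In the plane, the error floor is absent exactly for media of constant determinant. On the cube, a Dirichlet boundary can reduce the gain from interior patches to a constant factor.

These are worst-case statements over a class of inputs as $\ep\to0$. The multiscale experiments in \cite{ZLS} fit a single solution at fixed $\ep$, so the network can learn the nonlocal term as a function of $x$. Moreover, the experiment in which the error levels off uses a multiscale finite element solution as input. We do not claim to explain those particular numbers. We have also not classified the media with $p=\infty$ in dimensions $d\ge3$ when $\kappa$ is anisotropic or less regular than $C^2$.

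\end{document}
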